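# Loss-optimal topologies for microgrids under distributed PI-control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which microgrid topology incurs the smallest transient resistive losses under distributed averaging proportional-integral (PI) frequency control. We use the linear model of Tegling, Andreasson, Simpson-Porco and Sandberg, with identical inverters, uniform resistance-to-reactance ratios and a communication layer that mirrors the grid. We optimize over all connected networks whose line susceptances are bounded below. The line graph has been expected to perform best. We show that, for every choice of gains, it is not optimal in large networks, and that under weak coupling it is the worst of all trees with equal lines. Our main result holds under an explicit condition on the averaging gain, which first-order inverters always satisfy. Every optimal network is then a tree whose diameter is bounded independently of its size. Moreover, there is one finite feeder whose copies, connected to a common hub, are optimal up to an additive constant at every size. Networks of bounded degree, in contrast, incur excess losses that grow linearly with their size.

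## I. Introduction

The inverters of a microgrid stay synchronized by exchanging power over resistive lines, so fluctuations in load and generation cause losses. These transient losses can be measured by an $\mathcal H_2$ norm. Under droop control with uniform parameters, they depend on the number of nodes but not on how the nodes are connected [3].

Secondary control changes this. Tegling, Andreasson, Simpson-Porco and Sandberg [1] evaluated the losses under the distributed averaging PI (DAPI) controller of [2]. They found that the losses are lower than under droop control and increase with each eigenvalue of the network Laplacian. They therefore expected a line graph to perform best [1, Sec. III-B]. Monotonicity does show that a tree is best. It cannot rank trees, however, since all trees with $N$ nodes and equal lines have the same eigenvalue sum.

In this paper, we ask what the best tree looks like. To our knowledge, this question has not been studied. Later work on DAPI control has addressed coherence [4], measurement noise and network density [5], and the design of the communication layer for a given grid [6]. The physical topology is optimized in [7], but without integral control.

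We show that the question amounts to maximizing a combination of two resolvent traces $\operatorname{tr}(I+tL)^{-1}$ of the Laplacian $L$. For $t=1$, such a trace is an affine function of the forest index of [8]. The closest extremal results that we know concern the determinant: among trees, the star minimizes and the line maximizes $\det(sI+L)$ for every $s>0$ [9], [10]. Our objective is the logarithmic derivative of this determinant, and its optimizers change with the gains.

We first prove that a large line graph is never optimal, and we bound how far from optimal it can be. The main result then describes the optimal networks, under condition (7) below. They have bounded diameter, and a hub with identical finite feeders matches their losses up to a constant. The condition holds for all gains if the inverters are of first order, and for sufficiently weak averaging otherwise. Finally, we solve the problem explicitly in two regimes. Under weak coupling, the star is the unique optimum at every size. For first-order inverters just beyond that regime, the best feeder is a fork with three nodes.

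Section II states the design problem. Section III reduces it to a problem about feeders and evaluates the line graph. Section IV treats the optimal networks, and Section V discusses the results and their limitations. The longer proofs are in the appendix.

## II. Problem setup

### A. Network and controller model

Let $\mathcal G$ be a connected simple graph on $N\ge2$ nodes, each representing an inverter. Its lines have susceptances $b_{ij}>0$ and conductances $g_{ij}>0$, which define weighted Laplacians $L_B$ and $L_G$. We adopt the assumptions of [1]:

1. *Identical inverters.* All nodes have droop coefficient $m>0$, integral parameter $k>0$ and filter time constant $\tau\ge0$.
2. *Uniform lines.* $L_G=\alpha L_B$ for some $\alpha>0$.
3. *Communication along the grid.* The averaging Laplacian is $\gamma L_B$ for some $\gamma>0$.

With phase angles $\theta$, frequencies $\omega$, integral states $\Omega$ and unit white noise $w$, the linearized closed loop is

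$$
\dot\theta=\omega,\qquad \tau\dot\omega=-\omega-mL_B\theta+\Omega+w,\qquad k\dot\Omega=-\omega-\gamma L_B\Omega .
$$

The case $\tau=0$ is the first-order inverter model.

### B. System performance

The expected transient losses are $J(\mathcal G)=\lim_{t\to\infty}\mathbb E\{\theta^TL_G\theta\}$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L_B$. By the main theorem of [1], droop control alone gives $J_{\rm std}=\frac{\alpha}{2m}(N-1)$, whereas DAPI control gives

$$
J(\mathcal G)=\frac{\alpha}{2m}\sum_{n=2}^N\left(1+\frac{\gamma\tau\lambda_n+k}{\gamma\lambda_n(\gamma\tau\lambda_n+k)+k^2m\lambda_n}\right)^{-1}. \tag{1}
$$

### C. The design problem

The losses (1) tend to zero with the susceptances, so a minimal line strength must be prescribed. Fix $b>0$. We call a connected network *admissible* if $b_{ij}\ge b$ on each of its lines. Let $J_N^*$ be the least value of $J$ over admissible networks on $N$ nodes. A network that attains it is *optimal*. Unless stated otherwise, $m,k,\gamma,\tau,\alpha,b$ are fixed as $N$ varies.

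## III. Performance analysis

### A. Reduction to trees and feeders

Put $L=L_B/b$ and $\beta=\gamma\tau/k$. Rearranging (1) gives

$$
J=\frac{\alpha}{2m}(N-R),\qquad R(\mathcal G)=\operatorname{tr}f(L),\qquad
f(\ell)=\frac{1+b\beta\ell}{(1+b\gamma\ell)(1+b\beta\ell)+bkm\ell}. \tag{2}
$$

We therefore wish to maximize $R$. The fraction of the droop losses that DAPI control saves is $(R-1)/(N-1)$.

Define $t_1>t_2\ge0$ by

$$
t_1+t_2=b(\gamma+\beta+km),\qquad t_1t_2=b^2\gamma\beta .
$$

We refer to $t_1$ as the *coupling strength*. For $\tau=0$, it equals $b(\gamma+km)$.

**Lemma 3.1.** *With $s_j=1/t_j$,*

$$
f(\ell)=p_1\frac{s_1}{s_1+\ell}+p_2\frac{s_2}{s_2+\ell},\qquad p_1+p_2=1. \tag{3}
$$

*If $\tau>0$, then $0<p_2/p_1<\beta/(km)$. If $\tau=0$, the second term is absent. In both cases, every optimal network is a tree with all susceptances equal to $b$.*

*Proof.* The denominator of $f$ is $(1+t_1\ell)(1+t_2\ell)$. Partial fractions give $p_1=(t_1-b\beta)/(t_1-t_2)$ and $p_2=(b\beta-t_2)/(t_1-t_2)$. For $\tau=0$, we have $t_2=p_2=0$.

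For $\tau>0$, the polynomial $(t-b\gamma)(t-b\beta)-bkmt$ has the roots $t_1,t_2$ and is negative at $b\gamma$ and $b\beta$. Both numbers thus lie in $(t_2,t_1)$. Hence $t_1-b\beta=b\gamma+bkm-t_2>bkm$, which gives the bounds on $p_2/p_1$.

By (3), $f$ is strictly decreasing. Passing to a spanning tree with susceptances $b$ increases no eigenvalue of $L$, and it lowers their sum unless the network is unchanged. ∎

From now on, all lines of a tree have susceptance $b$. For a function $\phi$ of $s$, we write $\langle\phi\rangle=p_1\phi(s_1)+p_2\phi(s_2)$. When $\tau=0$, all references to $s_2$ are to be dropped.

A *feeder* $F$ is a rooted tree with $|F|$ nodes, together with one extra line from its root $v$ to a reference node. Its value is

$$
Q(F)=\operatorname{tr}f\big(L(F)+e_ve_v^T\big),
$$

where $L(F)$ is the Laplacian of the tree itself. We set

$$
\sigma^*=\sup_F\frac{Q(F)}{|F|}\le1. \tag{4}
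$$

The *hub network* $\mathcal H_N(F)$ consists of a central node, $\lfloor (N-1)/|F|\rfloor$ copies of $F$ attached to it by their extra lines, and any remaining nodes attached to it as leaves.

**Lemma 3.2.** *For every admissible $\mathcal G$ and every feeder $F$,*

$$
R(\mathcal G)\le\sigma^*(N-1)+1,\qquad R(\mathcal H_N(F))>\Big\lfloor\frac{N-1}{|F|}\Big\rfloor Q(F). \tag{5}
$$

*In particular, $J_N^*/J_{\rm std}\to1-\sigma^*$ as $N\to\infty$.*

*Proof.* It suffices to consider trees. Deleting the row and column of one node from $L$ leaves a direct sum of feeder matrices. By eigenvalue interlacing, this lowers $\operatorname{tr}f$ by an amount in $(0,1]$. Both inequalities follow, and together they give the limit. ∎

### B. Performance of the line graph

Let $P_N$ denote the line graph, and define

$$
\rho(s)=\sqrt{\frac{s}{s+4}},\qquad \sigma_{\rm line}=\langle\rho\rangle .
$$

**Theorem 3.3.** *Under Assumptions 1–3, for all parameter values, $J(P_N)/J_{\rm std}\to1-\sigma_{\rm line}$ and*

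$$
\boxed{\ \sigma_{\rm line}<\sigma^*\le\sqrt{19/12}\;\sigma_{\rm line}.\ } \tag{6}
$$

*Hence $J(P_N)-J_N^*$ grows linearly in $N$. Furthermore, $J(T)<2J_N^*$ for every tree $T$ on $N$ nodes. No factor smaller than $2$ is valid for all $N$ and all parameters, even for $T=P_N$.*

*Proof.* See Appendix B. ∎

The strict inequality is obtained by cutting the line into long pieces of equal length and attaching them to a hub. Networks of this shape are known to minimize individual eigenvalues of metric graphs [11].

*Remark 1.* The expectation in [1] is correct in a different limit. For $\tau=0$, fixed $N$ and $t_1\to\infty$, we have $R-1=s_1\sum_{n\ge2}b/\lambda_n+O(s_1^2)$. On a tree, this sum is $1/N$ times the sum of all pairwise distances, which the line is well known to maximize uniquely.

## IV. Network design for loss reduction

### A. Structure of optimal networks

Lemma 3.2 does not determine the shape of an optimal network. A feeder can be any tree, so the supremum (4) might only be approached by ever longer chains or ever deeper hierarchies. Our main result excludes this under the condition

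$$
\gamma^3\tau^2b^2\sqrt{1+4t_1}\le4k^3m. \tag{7}
$$

**Theorem 4.1.** *Suppose that Assumptions 1–3 and condition (7) hold.*

*(a) There is a constant, independent of $N$, that bounds the diameter of every optimal network.*

*(b) The supremum (4) is attained by a finite feeder $F^*$, and for all $N$,*

$$
\boxed{\ J(\mathcal H_N(F^*))-J_N^*<\frac{\alpha}{2m}|F^*|.\ }
$$

*If $|F^*|$ divides $N-1$, the difference is less than $\alpha/(2m)$.*

*(c) For every $d\ge2$ there is a $c_d>0$ such that, for all large $N$, every admissible network with maximum degree at most $d$ has $J\ge J_N^*+c_dN$.*

*Proof.* See Appendix C. ∎

The proof rests on a conflict between two quantities. If nothing is gained by cutting a line and reconnecting the branch below it to a hub, then a diagonal entry of the squared resolvent increases across that line. These entries are bounded, so this cannot continue along a long path. A separate argument rules out long chains of hubs.

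*Remark 2.* Condition (7) always holds for $\tau=0$. For $\tau>0$ it holds when $\gamma$ is small, which is the regime favored in [1]. In fact, a gain $\gamma>km/4$ is never useful (compare [5, Lemma 3.3]), since with $\lambda=b\ell$,

$$
\frac{\partial}{\partial\gamma}\frac1f=\lambda-\frac{k^2m\tau\lambda^2}{(k+\gamma\tau\lambda)^2}\ge\lambda\Big(1-\frac{km}{4\gamma}\Big).
$$

Substitution shows that every $\gamma\le km/4$ satisfies (7) if $(mb\tau)^2\sqrt{1+mb(5k+\tau)}\le256$.

### B. Explicit optimal designs

Under weak coupling, the ranking of the line and the star is the reverse of that in Remark 1.

**Theorem 4.2.** *Suppose that Assumptions 1–3 hold and $t_1\le1$. Then, for every $N$, the star is the unique optimal network, and the line is the unique tree with the largest losses.*

*Proof.* See Appendix D. ∎

For first-order inverters, the threshold for the star is exact. Let the *fork* be the feeder that consists of a root with two leaves.

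**Proposition 4.3.** *Suppose that Assumptions 1–3 hold and $\tau=0$. If $t_1>1$, the star is not optimal for large $N$. If $1<t_1\le3/2$, the fork is the only feeder that attains (4), and with $s=1/t_1$,*

$$
\sigma^*=\frac13\left(\frac{s}{1+s}+\frac{2s(s+2)}{s^2+4s+1}\right).
$$

*Proof.* See Appendix E. ∎

As an example with second-order inverters, take $m=k=\gamma=\tau=b=1$. Then $t_{1,2}=(3\pm\sqrt5)/2$, and (7) holds. As $N\to\infty$, the line saves about $38.7\%$ of the droop losses and the star saves $40\%$. A hub with forks saves $44/105\approx41.9\%$.

*Remark 3.* No finite list of feeders serves all gains. The diagonal entries of $(L(F)+e_ve_v^T)^{-1}$ are the distances to the reference node. For $\tau=0$, a feeder of height $n$ therefore has $Q(F)\le s_1(n+1)|F|$. By (6), an optimal feeder must satisfy $n+1>t_1/\sqrt{1+4t_1}$.

## V. Discussion

Sparsity reduces the transient losses under DAPI control, as found in [1], but among large trees it does not pay to be as elongated as possible. Under condition (7), the gains determine a finite feeder, and a nearly optimal network grows by adding copies of it to a hub.

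For $\tau=0$, the trade-off with coherence noted in [1] is exact. Dividing each term of (1) by $\alpha\lambda_n$ shows that the total variance of the phases about their mean is $\frac{t_1}{2mb}(R-1)$. The networks with the smallest losses are thus precisely the least coherent ones. This case also gives a statement about graphs alone: for every $t>0$, the connected graphs of a given order that maximize $\operatorname{tr}(I+tL)^{-1}$ have diameter bounded in terms of $t$ only.

Several questions remain open. We have not proved Theorem 4.1 without (7), and its diameter bound is not explicit. We have identified $F^*$ only in the regimes of Section IV-B, and we have not shown that exact optimizers have a single hub. The design problem also ignores geography, limits on node degrees, and measurement noise, which favors better connected networks [5]. Theorem 4.1(c) shows that a degree limit has a cost per node, and it would be useful to determine that cost.

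## Appendix

### A. Elimination on trees

We consider trees that may have lines to the reference node. These lines are included in $L$ and in the node degrees. To *ground* a node is to merge it with the reference node, that is, to delete its row and column from $L$.

Write $D=s\,\frac{d}{ds}$ and

$$
R_s=s\operatorname{tr}(sI+L)^{-1}=D\log\det(sI+L).
$$

For a feeder we write $Q_s$ for this quantity. By (3), $R=\langle R_s\rangle$ and $Q=\langle Q_s\rangle$.

For a rooted tree $F$ whose root has child subtrees $F_c$, define recursively

$$
x=s+\sum_cy_c,\qquad y=\frac{x}{1+x},\qquad \varepsilon=\frac{Dy}{y}=\frac{Dx}{x(1+x)}. \tag{8}
$$

We call $y$ the *admittance* of $F$. This is the usual Schur complement recursion: eliminating a branch $F$ adds $y$ to the diagonal entry of its parent in the remaining tree. A line to the reference node, seen from its other end, counts as a branch with $y=1$ and $Dy=0$. For all other branches, induction gives

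$$
s\le Dx\le x,\qquad \frac{s}{1+s}\le y<1,\qquad 0<\varepsilon\le\frac1{1+x}\le\frac1{1+s}. \tag{9}
$$

For a feeder, $x$ and $y$ refer to its rooted tree. The last pivot in its elimination is $1+x$, so

$$
Q_s(F)=\sum_cQ_s(F_c)+\frac{Dx}{1+x}. \tag{10}
$$

Let $G=(sI+L)^{-1}$. For a node $u$, let $X_u$ be $s$ plus the admittances of all branches at $u$, and put

$$
G_u=G_{uu}=\frac1{X_u},\qquad h_u=\frac{DX_u}{X_u}\in(0,1],\qquad K_u=-DG_u=h_uG_u=s(G^2)_{uu}.
$$

Then

$$
\frac{s}{1+s}(1+\deg u)\le X_u\le s+\deg u,\qquad DX_u\ge s,\qquad 0<K_u\le G_u\le\frac1s . \tag{11}
$$

Grounding $u$ divides the determinant by $X_u$, and so lowers $R_s$ by exactly $h_u$. If the tree is rooted at $u$, back substitution gives $G_{uv}=G_u\prod_c(1+x_c)^{-1}$, where $c$ runs over the nodes after $u$ on the path to $v$.

We need two comparisons between $s_1$ and $s_2$. First, $G_u$ and $K_u$ are nonnegative combinations of the functions $1/(s+\ell)$ and $s/(s+\ell)^2$, respectively, with $\ell\ge0$. Hence $h_u(s_1)/h_u(s_2)$ lies between positive constants that depend only on $s_2/s_1$. Second, $y=1-[(sI+L(F)+e_ve_v^T)^{-1}]_{vv}$ is increasing and concave in $s$. Thus $y^{-1}\,dy/ds$ is decreasing, and

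$$
\varepsilon(s_2)\le\frac{s_2}{s_1}\,\varepsilon(s_1). \tag{12}
$$

### B. Proof of Theorem 3.3

*The line.* Write $s=2\cosh\kappa-2$, so that $D\kappa=\tanh(\kappa/2)=\rho$. Regard $P_n$ as a feeder rooted at one end. Its determinants satisfy the recursion $z_n=(s+2)z_{n-1}-z_{n-2}$ with $z_0=1$ and $z_1=1+s$. Hence $z_n=\cosh((n+\frac12)\kappa)/\cosh(\kappa/2)$, and

$$
Q_s(P_n)=\rho\big(n+\tfrac12\big)\tanh\big((n+\tfrac12)\kappa\big)-\tfrac12\rho^2
=n\rho+\tfrac12\rho(1-\rho)+o(1).
$$

Therefore $Q(P_n)/n>\sigma_{\rm line}$ for large $n$, which proves $\sigma^*>\sigma_{\rm line}$. Since $R(P_N)=Q(P_{N-1})+O(1)$, we also get $R(P_N)/N\to\sigma_{\rm line}$.

*Upper bounds for feeders.* If $s\ge1$, then $Dy_c\le y_c\,s/(1+s)$ by (9). The last term of (10) is then at most $s/(1+s)$. Since $Q_s$ increases with $s$, it follows that for all $s>0$,

$$
Q_s(F)\le|F|\max\Big\{\frac{s}{1+s},\frac12\Big\}. \tag{13}
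$$

Next, let $\nu=1/\sqrt{12s}$. We prove by induction that

$$
Q_s(F)+\nu\frac{(Dy)^2}{y}\le|F|\sqrt{s/3}. \tag{14}
$$

By the Cauchy–Schwarz inequality, $(Dx)^2/x\le s+\sum_c(Dy_c)^2/y_c$. Put $\zeta=Dx/(1+x)$. By (10) and the induction hypothesis, the left side of (14) exceeds $(|F|-1)\sqrt{s/3}$ by at most

$$
\nu s+\zeta-\nu\frac{(Dx)^2}{x}\Big(1-\frac1{(1+x)^3}\Big)\le \nu s+\zeta-3\nu\zeta^2\le \nu s+\frac1{12\nu}=\sqrt{s/3}.
$$

This proves (14).

By (13) and (14), the square of $Q_s(F)/(\rho|F|)$ is at most

$$
\frac{s+4}{3}\quad(s\le\tfrac34),\qquad \frac{s+4}{4s}\quad(\tfrac34\le s\le1),\qquad \frac{s(s+4)}{(1+s)^2}\quad(s\ge1).
$$

The first two expressions are at most $19/12$, and the third is at most $4/3$. Averaging over $s_1,s_2$ completes the proof of (6).

*The factor 2.* The nonzero Laplacian eigenvalues of a tree have mean $2$. Jensen's inequality gives the upper bound below, while (13) and grounding one node give the lower bound:

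$$
\min\Big\{\frac1{1+s},\frac12\Big\}\le\frac{N-R_s(T)}{N-1}\le\frac2{s+2}.
$$

The upper bound is less than twice the lower bound, so $J(T)<2J_N^*$. For $\tau=0$ and $N\to\infty$, the ratio of the losses of the line and the star tends to $(1-\rho(s_1))(1+s_1)$. This tends to $2$ as $s_1\to\infty$. ∎

### C. Proof of Theorem 4.1

Consider a line $uv$ of a tree or feeder $T$. Removing it leaves a part $A$ containing $u$ and a part $F$ rooted at $v$. We assume that $F$ contains no reference line. Let $x,y,\varepsilon$ belong to $F$, and put $a=X_u-y$. Elimination of $F$ gives

$$
R_s(T)=R_s(A)+Q_s(F)+\Delta, \tag{15}
$$

where

$$
\Delta=D\log\Big(1+\frac ya\Big)=\frac{y}{a+y}\Big(\varepsilon-\frac{Da}{a}\Big)=\frac ya(\varepsilon-h_u). \tag{16}
$$

Since $G_u=(1+x)/(a+x+ax)$ and $G_v=(1+a)/(a+x+ax)$, we have

$$
(1+G_v-G_u)\Big(1+\frac ya\Big)=2-y .
$$

Applying $D\log$ yields the central identity

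$$
K_v-K_u=q\Big(\Delta+\frac{y}{2-y}\,\varepsilon\Big),\qquad q=\frac{2-y}{1+y/a}\ge\frac{s}{1+s}. \tag{17}
$$

**Lemma A.1.** *Assume (7), and let $h_0>0$. There are $\eta,c>0$ and integers $n_0,d_0$, depending only on $h_0$ and the parameters, with the following property. If $\langle h_u\rangle\ge h_0$, $F$ has height at least $n_0$, and $\langle\Delta\rangle\ge-\eta/\deg u$, then*

$$
\deg v\le d_0\qquad\text{and}\qquad K_v(s_1)-K_u(s_1)\ge c .
$$

*Proof.* By the first comparison in Appendix A, $h_u(s_j)\ge c_1>0$ for both $j$. For at least one $j$, we have $\Delta(s_j)\ge-\eta/\deg u$. Since $a/y=O(\deg u)$, the last form of (16) gives $\varepsilon(s_j)\ge c_1/2$ for all sufficiently small $\eta$. By (12), $\varepsilon(s_1)\ge c_2>0$, with $c_2$ independent of $\eta$. Then (9) bounds $x(s_1)$, and hence $\deg v$.

Next, $Da\ge s$ and $y\le1$, so the middle form of (16) gives

$$
\Delta\le\frac1a\max\Big\{\varepsilon-\frac sa,0\Big\}\le\frac{\varepsilon^2}{4s}.
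$$

With (12) and $\varepsilon(s_2)\le1/s_2$, this yields $\Delta(s_2)\le t_1t_2\,\varepsilon(s_1)/4$. Therefore

$$
\Delta(s_1)\ge-\frac{\eta}{p_1}-\delta\,\varepsilon(s_1),\qquad \delta=\frac{p_2t_1t_2}{4p_1}.
$$

If $\tau=0$, then $\delta=0$. Otherwise, Lemma 3.1 gives $\delta<\gamma^3\tau^2b^2/(4k^3m)$. In either case, (7) implies $\delta<\rho_1:=\rho(s_1)=(1+4t_1)^{-1/2}$.

The recursion (8) is monotone, so a branch of height at least $n_0$ has admittance at least that of $P_{n_0}$. Along a growing line, $x$ converges to the positive root of $x^2=s(1+x)$. At this root, $y/(2-y)=x/(2+x)=\rho$. We can thus choose $n_0$ so that $y/(2-y)\ge(\rho_1+\delta)/2$ at $s_1$.

The bracket in (17) at $s_1$ is now at least $c_2(\rho_1-\delta)/2-\eta/p_1$. This is a positive constant if $\eta$ is small enough. ∎

Given $h_0$, set $n_1=n_0+\lceil t_1/c\rceil+1$. On a downward path with $n_1$ lines in a rooted tree, the first $n_1-n_0$ lines satisfy the height requirement of the lemma. They cannot all satisfy its conclusion, because $0<K_u(s_1)\le t_1$ at every node.

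**Proof of part (c).** Consider a feeder $F$ with all degrees at most $d$. By (11), $h_u\ge s/(s+d)$, so we may use Lemma A.1 with $h_0=s_1/(s_1+d)$.

If $F$ has height at least $n_1$, the preceding observation gives a line with $\langle\Delta\rangle<-\eta/d$. By (15), cutting this line and connecting its lower end to the reference node increases the total value by more than $\eta/d$. The result is two feeders, again with degrees at most $d$.

Repeat until all pieces have height less than $n_1$, and hence at most $d^{n_1}$ nodes. This takes at least $|F|d^{-n_1}-1$ cuts. Applying (4) to the pieces gives

$$
Q(F)\le\sigma^*|F|-\frac\eta d\big(|F|d^{-n_1}-1\big).
$$

For an admissible network with maximum degree at most $d$, pass to a spanning tree and ground a leaf. The last inequality then bounds $R$ by $(\sigma^*-\eta d^{-n_1-1})N+O(1)$. Part (c) follows from Lemma 3.2.

**Proof of part (a).** Suppose that there is a sequence of optimal trees $T$ whose diameters tend to infinity. By part (c), their maximum degrees $\Lambda$ also tend to infinity.

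*Step 1: At most one node has $\langle h_u\rangle<h_0:=f(1)/(2+t_1)$.*

Ground two distinct nodes $u$ and $v$ in turn. Grounding $u$ changes only one admittance at $v$, and increases it. Thus $X_v$ does not decrease, and $DX_v$ increases by at most $1\le DX_v/s$. The two groundings therefore lower $R$ by at most $\langle h_u\rangle+(1+t_1)\langle h_v\rangle$.

Each remaining component is a feeder, except that one component may have two reference lines. Deleting one of these two lines increases its value. Attach all the resulting feeders and one additional leaf to a new hub. This gives a tree on $N$ nodes whose value $R$ exceeds the total value of those feeders by more than $f(1)$.

Since $T$ is optimal, $\langle h_u\rangle+(1+t_1)\langle h_v\rangle\ge f(1)$. This proves the claim. We use Lemma A.1 with this $h_0$ from now on.

*Step 2: There are long paths of nodes with degree of order $\Lambda$.*

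Root $T$ at a node $r$ of degree $\Lambda$, and consider any downward line $uv$. Reattaching its branch $F$ to $r$ cannot increase $R$. By (15) and (11), with superscripts denoting quantities computed in $A$,

$$
\langle\Delta\rangle\ge\big\langle D\log(1+yG_r^A)\big\rangle\ge-\langle K_r^A\rangle\ge-\frac{1+t_1}{\Lambda}.
$$

Call $u$ *light* if $\deg u\le\eta\Lambda/(1+t_1)$, and *heavy* otherwise. Every downward line from a light node $u$ satisfies $\langle\Delta\rangle\ge-\eta/\deg u$. For large $\Lambda$, all nodes of degree at most $d_0$ are light.

Take a downward path that avoids the exceptional node of Step 1. If a light node on it were followed by $n_1$ further lines, Lemma A.1 would apply successively to the first $n_1-n_0$ of them, which is impossible. All but the last $n_1$ nodes of the path are therefore heavy.

The heights of the trees tend to infinity. We thus obtain paths, of lengths tending to infinity, on which every node is heavy and has $\langle h_u\rangle\ge h_0$.

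*Step 3: Such paths contradict optimality.*

On these paths, $\Lambda G_u(s_j)$ and $\Lambda K_u(s_j)$ lie between fixed positive constants. By the pigeonhole principle, each path has distinct interior nodes $u,u'$ such that, along the sequence and at both $s_j$,

$$
G_u-G_{u'}=o(\Lambda^{-1}),\qquad K_u-K_{u'}=o(\Lambda^{-1}). \tag{18}
$$

Let $F$ be the branch at $u$ that continues the path away from $u'$. Define $F'$ at $u'$ in the same way. Their roots are heavy, so their admittances $y,y'$ satisfy $1-y,\ 1-y',\ Dy,\ Dy'=O(\Lambda^{-1})$.

Remove both branches, and let $\hat G$ be the resolvent of the remaining tree. Write $Z=\hat G_{uu}$, $Z'=\hat G_{u'u'}$ and $E=\hat G_{uu'}$. The removal affects at most two admittances at $u$, so it changes each of $X_u$ and $DX_u$ by at most $2$. Hence

$$
Z=G_u+O(\Lambda^{-2}),\qquad DZ=-K_u+O(\Lambda^{-2}),
$$

and likewise for $Z'$. The product formula in Appendix A gives $E=O(\Lambda^{-2})$, since the node after $u$ is heavy. The Cauchy–Schwarz inequality for $s\hat G^2$ gives $DE=O(\Lambda^{-1})$.

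Let $T_u$ and $T_{u'}$ be the trees with both branches attached at $u$ and at $u'$, respectively. Up to a common factor, the determinants $\det(sI+L)$ of $T$, $T_u$ and $T_{u'}$ are

$$
\Phi=(1+yZ)(1+y'Z')-yy'E^2,\qquad \Phi_u=1+(y+y')Z,\qquad \Phi_{u'}=1+(y+y')Z'.
$$

We expand in the four variables $1-y,\,1-y',\,Z,\,Z'$ to get

$$
D\log\frac{\Phi_u\Phi_{u'}}{\Phi^2}=D\big[(y'-y)(Z-Z')-Z^2-Z'^2\big]+O(\Lambda^{-3}).
$$

To justify the error term, note that for $E=0$ the Taylor remainder is smooth and vanishes to third order, while the four variables and their images under $D$ are $O(\Lambda^{-1})$. The term containing $E$ contributes $O(E^2+|E\,DE|)=O(\Lambda^{-3})$.

By (18), the right side equals $2G_uK_u+2G_{u'}K_{u'}+o(\Lambda^{-2})$. This is eventually positive at both $s_j$. Thus $R(T_u)+R(T_{u'})>2R(T)$, which contradicts the optimality of $T$ and proves (a).

**Proof of part (b).** Suppose that no feeder attains (4). Then

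$$
\psi(M)=\sigma^*-\max_{|F|\le M}\frac{Q(F)}{|F|}>0\qquad\text{for every }M .
$$

Let $n$ be the diameter bound from part (a). Choose integers $1=M_0<M_1<\dots<M_n$ such that

$$
\frac{n+1}{M_{i+1}}\le\frac{\psi(M_i)}{2n(n+1)},\qquad i=0,\dots,n-1 .
$$

Root an optimal tree $T$ with $N>M_n$ nodes anywhere. Define the *size* of a node as the number of nodes in its subtree.

There are at least $N/(n+1)$ childless nodes, and each has at most $n-1$ proper ancestors other than the root. For each of them, some interval $(M_i,M_{i+1}]$ therefore contains the size of none of its ancestors. One index $i$ works for at least $N/(n(n+1))$ childless nodes.

Ground all nodes of size greater than $M_{i+1}$. The sizes of all nodes sum to at most $(n+1)N$, so at most $(n+1)N/M_{i+1}$ nodes are grounded. Each grounding lowers $R$ by at most $1$. What remains is a collection of feeders, and at least $N/(n(n+1))$ nodes lie in feeders with at most $M_i$ nodes. Consequently,

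$$
\frac{R(T)}N\le\sigma^*-\frac{\psi(M_i)}{n(n+1)}+\frac{n+1}{M_{i+1}}\le\sigma^*-\frac{\psi(M_n)}{2n(n+1)} .
$$

This contradicts Lemma 3.2 for large $N$, so an optimal feeder $F^*$ exists.

Finally, let $j<|F^*|$ be the remainder of $N-1$ on division by $|F^*|$. By (5), $R(\mathcal H_N(F^*))$ falls short of the optimum by less than $1+\sigma^*j\le1+j$. Both bounds in (b) follow from (2). ∎

### D. Proof of Theorem 4.2

We use the generalized tree shift of Csikvári [10]; see also [9]. Let $u,\dots,v$ be a path in a tree $T$, with $u\ne v$, whose interior nodes have degree two. Suppose that further branches are attached at both $u$ and $v$, with total admittances $a>0$ and $a'>0$. Form $T'$ by moving the branches at $v$ to $u$. We claim that $R_s(T')>R_s(T)$ for $s\ge1$.

Let $W_0$ be the determinant of $sI+L$ for the path alone. Let $W_1$ and $W_2$ be its principal minors with one end and both ends deleted, an empty determinant being $1$. Eliminating the branches gives

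$$
\frac{\det(sI+L(T))}{\det(sI+L(T'))}=\frac{W_0+W_1(a+a')+W_2aa'}{W_0+W_1(a+a')}=1+\frac1\Psi ,
$$

where

$$
\Psi=\frac{\xi_0\xi_1}{aa'}+\frac{\xi_1}{a}+\frac{\xi_1}{a'},\qquad \xi_0=\frac{W_0}{W_1},\qquad \xi_1=\frac{W_1}{W_2}.
$$

Each $\xi_i$ equals $s$ plus a single admittance, which is at most $1$, and less than $1$ for $\xi_0$. For $s\ge1$, it follows that $D\log\xi_1\ge s/(1+s)\ge\frac12$ and $D\log\xi_0>\frac12$. By (9), $D\log a$ and $D\log a'$ are at most $\frac12$. Hence $D\Psi>0$, which proves the claim.

If $t_1\le1$, then both $s_j\ge1$, so the shift strictly lowers $J$. Every tree other than the star has two adjacent non-leaves and admits a shift. The star is therefore the unique minimizer.

Every tree other than the line is the result of a shift. To see this, take a leaf $v$ and the nearest node $u$ of degree at least three, and move one of the other branches at $u$ to $v$. The line is therefore the unique maximizer among trees. ∎

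### E. Proof of Proposition 4.3

Here $s=s_1<1$. Let $F_n$ be the feeder that consists of a root with $n\ge0$ leaves. By (10),

$$
\frac{Q(F_n)}{n+1}=\frac{s}{1+s}+\frac{1-s}{1+s}\cdot\frac{n}{(n+1)(n+\chi)},\qquad \chi=\frac{(1+s)^2}{s}.
$$

For $n\ge1$ this exceeds $s/(1+s)$, which is the limit of $R/N$ for the star. The first claim follows from Lemma 3.2.

Now let $2/3\le s<1$. Then $2<\chi<6$, so $n+\chi/n$ is minimized over positive integers only at $n=2$. Thus the fork $F_2$ is strictly best among the $F_n$. Put $\mu=Q(F_2)/3$, which is the value in the proposition. It increases with $s$, so $\mu\ge78/185$.

Consider any rooted tree with at least two nodes, and let $Y=\sum_cy_c\ge s/(1+s)$. By (8) and (9),

$$
\varepsilon\le\frac{s+Y/(1+s)}{(s+Y)(1+s+Y)}\le\frac{s^2+2s+2}{(s+2)(s^2+3s+1)}\le\frac{51}{124}<\mu . \tag{19}
$$

Here the first fraction decreases in $Y$, and the second decreases in $s$ on $(0,1]$.

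Let $V(F)=Q(F)-\mu|F|$. We show by induction that $V(F)\le0$, with equality only for $F_2$. We may assume that $F$ is none of the $F_n$, so that its root has a child which is not a leaf. By (10),

$$
V(F)=\sum_cV(F_c)+\frac{s-\mu(1+s)+\sum_cy_c(\varepsilon_c-\mu)}{1+s+\sum_cy_c}.
$$

If the numerator is negative, then $V(F)<0$. Otherwise, delete all child subtrees with more than one node. This does not decrease the first sum. It also strictly increases the numerator, by (19), and decreases the denominator. The result is some $F_n$, so $V(F)<V(F_n)\le0$. ∎
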